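# How Far Can a Network Protect Trust? Bounds on the Stability Threshold of the Symmetric N-Player Trust Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether trust survives among self-interested players depends on who interacts with whom. For the symmetric N-player Trust Game, Lim and Masuda estimated the productivity $r$ that trust needs on two kinds of network. We ask how far the best network can lower this requirement, under Fermi imitation at any fixed positive selection strength. We call trust stable if a uniformly placed mutant of each other strategy fixes less often than a neutral one. With linear or sub-linear payoffs, we construct networks that make trust stable for any given $r>0$. With super-linear payoffs, we prove a positive lower bound on $r$ that holds on every network. For any given $r>1/2$, we then construct bounded-degree networks on which trust is stable and also invades. The two bounds meet at $1/2$ in two cases: when the super-linearity is strong enough and the investor probability exceeds one third, and, for any super-linearity, when the minimum degree is required to be large enough.

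## I. Introduction

### A. Evolution of Trust on Networks

An investor who trusts others risks being exploited by them. N-player Trust Games model this risk in groups [1]–[3]. In the symmetric N-player Trust Game (SNTG) of Lim and Masuda [4], everyone acts both as an investor and as a trustee. Its parameters are the productivity $r\in(0,1)$ of prosocial behaviour, the approximate probability $p$ of acting as an investor, and a nonlinearity $w$. Investments are synergistic when $w>1$.

In Ref. [4], trust fails in well-mixed populations but can evolve on networks when $r$ is large enough. The required $r$ is estimated by comparing a prosocial player with an untrustworthy non-investor across the border of two clusters. On the square lattice, the estimate decreases with $w$ if groups have at least two investors, and it can fall well below $1/2$. On a double star [5] with large hubs, it is

$$
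r^*_\infty=\begin{cases}0,& w\le 1,\\[2pt] \dfrac{w}{2[p+(1-p)w]},& w>1.\end{cases}\tag{1}
$$

For $w>1$, this value exceeds $1/2$ and can exceed $1$. Each estimate concerns one network, one configuration and one opponent. They leave open what the best network can achieve against all opponents under the stochastic dynamics.

### B. Existing Bounds and Constructions

Most analytical results for games on networks assume weak selection. They include conditions for a two-player trust game on regular graphs [6], and for two-player games [7] and linear public goods games [8] on arbitrary graphs. Heterogeneous networks can favour a prosocial act even when its total cost exceeds its total benefit [9]. A lower bound on $r$ therefore cannot be deduced from efficiency alone.

Beyond weak selection, Svoboda and Chatterjee constructed networks that strongly promote cooperation in two-player games [10], [11]. Our first construction shares with theirs the idea of a chain of hubs supported by followers. Synergy adds an obstacle: the leaves of a large star share its exponentially large returns and can out-earn its hub.

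The closest impossibility results are those of Chowdhury [12] and Foster et al. [13]. The former uses edgewise inequalities and optional stopping to show that, under birth–death updating, no network favours donation when the benefit is at most the cost. The latter bounds cooperation when every defector out-earns every cooperator. In the SNTG, such payoff dominance fails even below our bound, because a trustworthy player can earn far more than an untrustworthy neighbour. We absorb this positional advantage into node weights, generalising the degree-weighted martingale of the voter model [14]. Our upper bounds compare the cost of destroying a state with that of restoring it, an idea from stochastic stability theory [15].

### C. Contributions

For Fermi imitation at any fixed selection strength $\beta>0$, we obtain:

- For $w>1$, an explicit positive value of $r$ below which trust is unstable on every network.
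- For $w>1$ and $r>1/2$, bounded-degree trees on which trust resists and invades all three other strategies.
- For $w\le1$ and $r>0$, self-repairing networks on which trust resists every single mutant.
- The exact optimal threshold among networks of sufficiently large minimum degree, namely $0$ for $w\le1$ and $1/2$ for $w>1$. No degree restriction is needed if $w\le 1$ or, for example, if $p\ge4/5$ and $w\ge2$.
- A lower bound for the square lattice that increases with $w$ when groups have at least two investors.

## II. Model

### A. Strategies and Payoffs

We use the network model of Ref. [4]. A network is a finite, simple, connected graph with $Z\ge2$ nodes. Each node holds one of the strategies $it$, $iu$, $nt$ and $nu$. The first letter says whether it invests ($i$) or not ($n$), and the second whether it is trustworthy ($t$) or not ($u$).

A node $x$ of degree $d_x$ and its neighbours form the group $\Gamma_x$. In a group of size $N=d+1$, a uniformly random set of

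$$k_d=\min\{\lceil (d+1)p\rceil,\,d\}$$

members act as investors, where $0<p<1$. The other $N_T=N-k_d$ members act as trustees. Note that $pd\le k_d\le pd+2$. We write

$$f(m)=1+w+\dots+w^{m-1},\qquad f(0)=0,\qquad F_d=f(k_d).$$

If $m$ investors invest and $g$ trustees are trustworthy, the payoffs for the four actions are

$$
\Pi_i=\frac{g}{N_T}\Big(1+\frac{rf(m)}{m}\Big)-1,\quad \Pi_n=0,\quad \Pi_t=\frac{rf(m)}{N_T},\quad \Pi_u=\frac{f(m)}{N_T}.\tag{2}
$$

The payoff $P_x$ is the sum of the expected payoffs of $x$ in the $d_x+1$ groups that contain it.

### B. Fermi Dynamics

Each node has a Poisson clock of rate one. When the clock of $y$ rings, $y$ picks a neighbour $x$ uniformly and copies it with probability

$$\phi(P_x-P_y),\qquad \phi(u)=\frac1{1+e^{-\beta u}}.$$

The sequence of updates has the same law as in the discrete-time process of Ref. [4]. There is no recurrent mutation, so one strategy eventually fixes.

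### C. Stability

Let $\rho_{s|s'}$ be the fixation probability of one $s$ player placed at a uniformly random node of an $s'$ population. We call trust *stable* on a network if

$$\rho_{s|it}<1/Z\qquad\text{for } s=iu,\ nt,\ nu.$$

This is the usual condition that selection opposes replacement in a finite population [16]. For an integer $\delta\ge1$, define

$$r_c(\delta)=\inf\{r\in(0,1):\text{ trust is stable on some network of minimum degree at least }\delta\}.$$

Thus $r_c(1)$ is the optimum over all networks. Unless stated otherwise, $p\in(0,1)$, $\beta>0$ and $\delta\ge1$ are arbitrary and fixed. The networks that we construct may depend on these and on $r$ and $w$.

## III. Results

### A. The Optimal Threshold

For $w>1$, put

$$
r_0=\frac12\min\Big\{1,\ \inf_{d\ge\max(2,\delta)}\frac{F_d}{d(d-1)}\Big\}.\tag{3}
$$

**Theorem 1.**

(a) *If $0<w\le1$, then $r_c(\delta)=0$.*

(b) *If $w>1$, then $0<r_0\le r_c(\delta)\le1/2$.*

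(c) *Suppose that $w>1$ and*

$$F_d\ge d(d-1)\quad\text{for all } d\ge\delta.\tag{4}$$

*Then trust is stable on some network of minimum degree at least $\delta$ if and only if $r>1/2$. For each $w>1$, condition (4) holds when $\delta$ is large enough. It holds with $\delta=1$ if $p>1/3$ and $w$ is large enough, and in particular if $p\ge4/5$ and $w\ge2$.*

(d) *For fixed $\delta$, we have $r_c(\delta)\to0$ as $w\downarrow1$.*

Part (d) shows that some condition such as (4) is needed in part (c). Appendix G derives Theorem 1 from the three theorems below.

For example, take $p=4/5$ and $w=2$, a case simulated in Ref. [4]. The border estimates are $25/72$ for the lattice and $5/6$ for the double star. The optimal stability threshold over all networks is exactly $1/2$, for every $\beta$.

### B. Arbitrary Networks

The obstruction comes from $iu$, which does not appear in the border estimates. An $iu$ player keeps the synergy going by investing, and returns nothing as a trustee.

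**Theorem 2.** *Let $w>1$ and $r\le r_0$. On every network of minimum degree at least $\delta$,*

$$\rho_{iu|it}>1/Z>\rho_{it|iu}.$$

*Moreover, there is a node at which a single $iu$ mutant takes over an $it$ population with probability at least $1-e^{-2\beta(r_0-r)}$.*

The last bound is independent of the size and shape of the network. The reason for the theorem is that a node of degree $d$ can benefit from assortment in at most $d-1$ groups that it does not share with a rival. For $r\le1/2$, each of these is worth at most $2r$. Its handicap in its own group, in contrast, grows exponentially with $d$. The proof is in Appendix B.

### C. Square Lattice

On the periodic square lattice with degree four and side at least six, the method gives a stronger bound. For every $w>0$ and $\beta>0$, we have $\rho_{iu|it}>1/Z>\rho_{it|iu}$ whenever

$$
r<\frac{10}{13}-\frac{3k_4}{13F_4}.\tag{5}
$$

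Appendix C contains the derivation. At $w=1$, the right-hand side is $7/13$, which equals the border estimate of Ref. [4]. For $k_4\ge2$, the two values move in opposite directions as $w$ grows (Table I). Synergy helps $it$ against $nu$ at the border, but it enlarges the range in which $iu$ provably invades.

**Table I.** The square lattice at $w=2$.

| $p$ | $1/5$ | $2/5$ | $3/5$ | $4/5$ |
|---|---|---|---|---|
| Border estimate against $nu$ [4] | 0.538 | 0.444 | 0.382 | 0.347 |
| Trust is unstable below, by Eq. (5) | 0.538 | 0.615 | 0.670 | 0.708 |

### D. Chains of Two-Level Hubs

A *cell* is a clique of $\delta$ nodes. To attach a cell to a node is to join all nodes of the cell to it. A *module* consists of a hub, $D$ sub-hubs adjacent to the hub, and $n$ separate cells attached to each sub-hub. Each sub-hub has degree $d=1+n\delta$, and we take $D=d+j$ for a suitable constant $j$. We place $M$ modules in a row and connect each consecutive pair by a *bridge*, which is one further cell attached to both hubs. For $\delta=1$, the network is a tree.

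The near equality of $D$ and $d$ serves two purposes. The hub's group is large enough that a sub-hub can out-earn the exploiters in its own cells. It is also small enough that almost all of the hub's income comes from the groups of its sub-hubs.

**Theorem 3.** *Let $w>1$ and $1/2<r<1$. There are $j$, $n$ and $c>0$ such that the following hold for all $M\ge2$.*

(i) *A single mutant of any other strategy, at any node, takes over an $it$ population with probability at most $e^{-cZ}$.*

(ii) *If some hub starts with $it$, then $it$ fixes with probability at least $c$, whatever the other initial strategies are.*

(iii) *If the initial strategies are independent and each is $it$ with a fixed positive probability, then $it$ fixes with probability tending to one as $M\to\infty$.*

The hubs form a fixed positive fraction of the nodes. Hence (ii) implies that $\rho_{it|s}$ stays bounded away from zero for each other strategy $s$. The proof is in Appendix E.

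### E. Self-Repairing Networks

For small $r$, an exploiting hub must lose almost all of its income before it can be cheaply reconverted. Its followers must then be restored by someone else. The following network allows both.

Take $K$ hubs $h_1,\dots,h_K$. For each $q$-element set $S\subset\{1,\dots,K\}$, add a sub-hub $z_S$ adjacent to the hubs $h_i$ with $i\in S$. For each pair $(i,S)$ with $i\in S$, add a *bundle* of $n$ cells, each attached to both $h_i$ and $z_S$.

**Theorem 4.** *Let $0<w\le1$ and $0<r<1$. There are $q$, $K$ and $c>0$ such that, for all large $n$, a single mutant of any other strategy, at any node, takes over an $it$ population with probability at most $e^{-cZ}$.*

A mutant hub may convert all its sub-hubs, but this harms only a small part of any other hub's income. The other hubs restore the sub-hubs, which in turn restore the damaged bundles. The proof is in Appendix F.

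## IV. Discussion

We have bounded what network design can do for the stability of trust in the SNTG. When all groups are sufficiently large, the optimal threshold is $0$ without synergy and $1/2$ with it. The jump that Eq. (1) shows for one network is therefore a feature of the game that no such network avoids. Its optimal height, however, is independent of $w$, $p$ and $\beta$. The range $r>1/2$ is also the one that Ref. [4] identifies as a social dilemma, and Theorem 3 shows that under synergy suitable networks resolve the dilemma throughout this range.

Our results have three limitations. First, Theorem 2 concerns the contest between $it$ and $iu$. It rules out stability, but it does not determine the outcome from a mixture of all four strategies. Second, Theorem 4 shows that established trust is protected, and does not show that rare trust invades. Third, the constructions are large, their constants are poor, and we do not claim that fixation is fast.

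The exact value of $r_c(\delta)$ remains open when $w>1$ and condition (4) fails. For $1<w\le3$, Appendix G gives $r_c(1)\ge p^2(w-1)/4$. We do not know whether this linear order is attained as $w\downarrow1$.

## Appendix

### A. Payoffs from a Group

Consider a group of size $N=d+1$, and write $k=k_d$ and $F=F_d$. Let $I$ be the random set of investors and $Q_x$ the expected payoff of a member $x$. By Eq. (2), $Q_x$ is the sum of two parts.

- The trustee part is $N^{-1}\mathbb E[f(m)\mid x\notin I]$, multiplied by $r$ if $x$ is trustworthy.
- The investor part is zero if $x$ does not invest. Otherwise it lies between $-1$ and $\mathbb E[\mathbf 1_{x\in I}f(m)/m]$.

Consequently,

$$
Q_x\ge-1;\qquad Q_x\le F/N\ \text{ if $x$ does not invest};\qquad Q_x\le2\ \text{ if } w\le1.\tag{A.1}
$$

*1) Groups in which everyone invests.* Let $b_x=1$ if $x$ is trustworthy and $b_x=0$ otherwise. Let $\bar b_x$ be the fraction of trustworthy players among the other $d$ members. Here $m=k$ and $\mathbb E[g/N_T\mid x\in I]=\bar b_x$, so

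$$
Q_x=\frac{F-k-(1-r)Fb_x+(k+rF)\bar b_x}{d+1}.\tag{A.2}
$$

Thus an $it$ member earns at most $A_d$ and an $iu$ member earns at least $B_d$, where

$$A_d=\frac{2rF_d}{d+1},\qquad B_d=\frac{F_d-k_d}{d+1}.$$

Equality holds in homogeneous groups. If $x$ is $it$ and $y$ is $iu$ in the same group, then $\bar b_y-\bar b_x=1/d$. Hence

$$
Q_y-Q_x=\kappa_d:=\frac{[d-r(d-1)]F_d+k_d}{d(d+1)}>0.\tag{A.3}
$$

*2) Arbitrary groups with $w>1$.* Define the *value* of the group as $V=\mathbb E[f(m)]/N$. Then $V\le F/N$, with equality if everyone invests. With $C=\max\{w/r,\ 4/p+2/(1-p)\}$, every member satisfies

$$
V/C-2\le Q_x\le CV+w^{k/2}.\tag{A.4}
$$

For the lower bound, exchange $x$ with a uniformly chosen trustee whenever $x\in I$. The resulting set has the law of $I$ conditioned on $x\notin I$, and $m$ falls by at most one. Since $f(m+1)=wf(m)+1$, we get $NV\le w\,\mathbb E[f(m)\mid x\notin I]+1$. The trustee part is therefore at least $rV/w-1$, and the investor part is at least $-1$.

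For the upper bound, note that $N_T\ge\max\{1,(1-p)N-1\}\ge(1-p)N/2$. So the trustee part is at most $NV/N_T\le 2V/(1-p)$. Now suppose that $x$ is one of $J$ members with an investing strategy. By symmetry among them, $\mathbb E[\mathbf 1_{x\in I}f(m)/m]=NV/J$. If $J\ge k/2$, this is at most $4V/p$, because $k\ge pN/2$. If $J<k/2$, we use $f(m)/m\le w^{k/2}$ instead.

### B. Proof of Theorem 2

**Lemma 1.** *Suppose that $\eta>0$ and that the numbers $\psi_x$ satisfy*

$$P_x-P_y\le\psi_x-\psi_y-\eta\tag{A.5}$$

*in every state containing only $it$ and $iu$, for every $it$ node $x$ with an $iu$ neighbour $y$. Then $\rho_{iu|it}>1/Z>\rho_{it|iu}$. At some node, a single $iu$ mutant fixes with probability at least $1-e^{-\beta\eta}$.*

*Proof.* Give the nodes weights $\pi_x\propto d_xe^{\beta\psi_x}$ with sum one. Put $\pi_*=\max_x\pi_x$ and $\lambda=\beta\eta/\pi_*$. Let $X$ be the total weight of the $iu$ nodes.

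On an edge as in (A.5), $x$ copies $y$ at rate $R_+=\phi(P_y-P_x)/d_x$, and $y$ copies $x$ at rate $R_-=\phi(P_x-P_y)/d_y$. Since $\phi(u)/\phi(-u)=e^{\beta u}$, inequality (A.5) gives

$$\pi_yR_-\le e^{-\beta\eta}\pi_xR_+.$$

The edge contributes $e^{-\lambda X}\big[R_-(e^{\lambda\pi_y}-1)-R_+(1-e^{-\lambda\pi_x})\big]$ to the drift of $e^{-\lambda X}$. By convexity of the exponential, the bracket is at most

$$\frac{\pi_yR_-}{\pi_*}(e^{\beta\eta}-1)-\frac{\pi_xR_+}{\pi_*}(1-e^{-\beta\eta})\le0.$$

So $e^{-\lambda X}$ is a bounded supermartingale. Stopping it at fixation gives, for initial weight $X_0$,

$$\Pr(iu\text{ fixes})\ge\frac{1-e^{-\lambda X_0}}{1-e^{-\lambda}}.$$

By strict concavity, the right-hand side exceeds $X_0$ when $0<X_0<1$. Taking $X_0=\pi_x$ and $X_0=1-\pi_x$, and averaging over $x$, proves the first claim. Taking $X_0=\pi_*$ proves the second. ∎

We now verify (A.5) with

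$$\psi_x=\frac12\sum_{v\in\Gamma_x}(A_{d_v}+B_{d_v}).$$

The groups containing $x$ are exactly those centred at the nodes of $\Gamma_x$. For an $it$ node $x$ and an $iu$ neighbour $y$, Appendix A gives

$$
\begin{aligned}
P_x-P_y&\le\sum_{v\in\Gamma_x\setminus\Gamma_y}A_{d_v}-\sum_{v\in\Gamma_y\setminus\Gamma_x}B_{d_v}-\sum_{v\in\Gamma_x\cap\Gamma_y}\kappa_{d_v}\\
&=\psi_x-\psi_y+\frac12\sum_{v\in\Gamma_x\triangle\Gamma_y}(A_{d_v}-B_{d_v})-\sum_{v\in\Gamma_x\cap\Gamma_y}\kappa_{d_v}.
\end{aligned}
$$

Because $r\le1/2$ and $F_d\ge k_d$,

$$A_d-B_d=\frac{k_d-(1-2r)F_d}{d+1}\le\frac{2rk_d}{d+1}\le2r.$$

Both $x$ and $y$ lie in $\Gamma_x\cap\Gamma_y$, so $|\Gamma_x\triangle\Gamma_y|\le(d_x-1)+(d_y-1)$. Therefore (A.5) holds with

$$\eta=2\min_v\,[\kappa_{d_v}-r(d_v-1)].$$

Let $d\ge2$ be a degree that occurs in the network. Equations (A.3) and (3), with $r\le1/2$, give $\kappa_d>F_d/(2d)\ge r_0(d-1)$. For $d=1$, we have $\kappa_1=1$. Hence $\eta>2(r_0-r)\ge0$, and Lemma 1 applies. ∎

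### C. Derivation of Eq. (5)

Write $k=k_4$, $F=F_4$ and $n_{xz}=|\Gamma_x\cap\Gamma_z|$. For $z\ne x$, the number $n_{xz}$ is $2$ if $z$ is adjacent or diagonal to $x$, is $1$ if $z$ is two steps away along an axis, and is $0$ otherwise. Summing (A.2) over groups, an $it$ node $x$ and an $iu$ neighbour $y$ satisfy

$$P_x-P_y=-(1-r)F+\frac{k+rF}{20}\Big[-2+\sum_{z\ne x,y}(n_{xz}-n_{yz})b_z\Big].$$

Take $x=(0,0)$ and $y=(1,0)$. The positive coefficients in the sum are $2$ at $(-1,\pm1)$, and $1$ at $(-1,0)$, $(-2,0)$ and $(0,\pm2)$. They total $8$, so

$$P_x-P_y\le\frac{13rF-10F+3k}{10}.$$

This is negative under (5), and Lemma 1 applies with $\psi\equiv0$. ∎

### D. Probability of a Prescribed Sequence of Moves

The *cost* of the move "$y$ copies $x$" is $\max\{P_y-P_x,0\}$, evaluated just before the move. A move of cost zero is *free*.

Consider a sequence of $b$ moves of total cost $\xi$ on a network of maximum degree $\Delta$. Let the set $W$ contain every node within distance two of a node taking part. The probability that, during a time $\tau$, the clocks in $W$ produce exactly these moves in order and do not ring otherwise is at least

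$$
e^{-|W|\tau}\,\frac{\tau^b}{b!}\,(2\Delta)^{-b}\,e^{-\beta\xi}.\tag{A.6}
$$

Indeed, the first two factors give the probability of the required rings. Each required neighbour is picked with probability at least $1/\Delta$. A move of cost $u$ is accepted with probability at least $e^{-\beta u}/2$. Nodes outside $W$ do not affect the payoffs involved.

### E. Proof of Theorem 3

*1) Scales.* With $C$ as in (A.4), fix an integer $j$ such that $w^{pj-2-2\delta}\ge2C^2$. Asymptotic notation refers to $d=1+n\delta\to\infty$ and is uniform in $M$ and in the state. Put

$$U=\frac{F_d}{d+1},\qquad H=DU,\qquad \zeta=w^{pd/2}.$$

Since $F_d\ge w^{pd-1}$, we have $d=O(\zeta)$, $d^2\zeta=o(U)$ and $U=o(H)$.

In a given module, let $V_0$ be the value of the hub's group and $V_1,\dots,V_D\le U$ the values of the sub-hubs' groups. The hub's degree $d_h$ lies in $[D,D+2\delta]$, so

$$k_d+pj-2\le k_{d_h}\le k_d+j+2\delta.$$

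Also $wf(m)\le f(m+1)\le(w+1)f(m)$ for $m\ge1$. Hence $V_0\le C'U$ for a constant $C'$. If the hub and all its sub-hubs invest, then at most $2\delta$ members of the hub's group do not. In that case, for large $d$,

$$
V_0\ge\tfrac12w^{pj-2-2\delta}\,U\ge C^2U.\tag{A.7}
$$

Groups centred at cell nodes, including bridge nodes, have bounded size and contribute $O(1)$ each. Equations (A.1) and (A.4) therefore give

$$
\begin{aligned}
\text{hub:}&\quad P\ge \frac1C\sum_{l=1}^DV_l-O(\zeta),\\
\text{sub-hub } l\text{:}&\quad V_0/C-O(\zeta)\le P\le C(V_0+V_l)+O(\zeta),\\
\text{cell node of sub-hub } l\text{:}&\quad P\le CV_l+O(\zeta).
\end{aligned}\tag{A.8}
$$

They also show that every node other than a hub has $|P|=O(U)$.

*2) Aligning a module.*

**Lemma 2.** *Suppose that a hub holds $s\in\{it,iu\}$. From any such state, there is a sequence of $O(d^2)$ moves within its module, of total cost $O(U)$, after which the whole module holds $s$.*

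*Proof.* To *sweep* a sub-hub $l$ holding $s$, let those of its cell nodes that do not hold $s$ copy it one at a time, for as long as $V_l\le V_0/C^2$. By (A.8), each such move costs $O(\zeta)$, and it leaves $V_0$ unchanged. When the sweep ends, either $V_l>V_0/C^2$, or the whole group of $l$ holds $s$ and $V_l=U\ge V_0/C'$. In both cases $V_l\ge\theta V_0$, where $\theta=\min\{C^{-2},1/C'\}$.

Perform $D$ rounds. In each round, select the sub-hub $l$ with the smallest $V_l$ among those not yet selected. Let it copy the hub, and then sweep all sub-hubs selected so far.

At the start of round $i$, the sum of the sub-hubs' values is at least

$$(i-1)\theta V_0+(D-i+1)V_l.$$

By (A.8), the move of $l$ costs $O(\zeta)$ whenever $(i-1)\theta\ge C^2$ and $D-i+1\ge C^2$. Only a bounded number of rounds violate these conditions, and in each of them the move costs $O(U)$.

In the last round, (A.7) gives $V_l\le U\le V_0/C^2$ throughout the sweeps, so they convert all remaining cell nodes. Each node moves at most once. The total cost is $O(U)+O(d^2\zeta)=O(U)$. ∎

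*3) Extending a run.* A *run* is a set of consecutive modules that hold $it$ throughout, as do the bridges between them. Let $h$ be an end hub of a run, and let $h'$ be the next hub outside it. Make the following moves.

1. If $h'$ holds $iu$, align its module by Lemma 2.
2. Let the nodes of the bridge between $h$ and $h'$ copy $h$.
3. If $h'$ does not hold $it$, let it copy a node of this bridge.
4. Align the module of $h'$ by Lemma 2.

Steps 1, 2 and 4 cost $O(U)$. If step 3 is needed, then either $h'$ does not invest or its whole module holds $iu$. By (A.1) and $B_d\le U$, it earns at most $U$ in each sub-hub's group. Step 3 thus costs at most $H+O(U)$.

Apply (A.6) with $\tau=1$, and include the other end hub of the run in $W$. Both $b$ and $|W|$ are $O(d^2)$, and $d^2\log d=o(H)$. Whatever the state outside the run, it therefore gains a module in unit time, and loses none, with probability at least

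$$a=e^{-\beta H(1+o(1))}.$$

*4) Eroding a run.* Only the end hubs of a run have neighbours outside it. Such a hub earns at least $DA_d-O(1)=2rH-O(1)$, whereas bridge nodes earn $O(U)$. It therefore changes strategy at rate at most

$$\epsilon=e^{-\beta H(2r-o(1))}.$$

When this happens, remove its module and the adjoining bridge from the run. What remains is again a run, or is empty. Removals occur at rate at most $2\epsilon$, so the probability of at least $i$ removals in unit time is at most $(2\epsilon)^i$.

*5) Conclusion.* Since $2r>1$, we can fix $n$ so large that $\epsilon\le a/16$. Let $\ell(t)$ be the number of modules in a longest run at integer time $t$. If $1\le\ell(t)<M$, then

$$\mathbb E\big[2^{\ell(t)-\ell(t+1)}\mid\text{state at time }t\big]\le1-\frac a2+\sum_{i\ge1}(4\epsilon)^i\le1.$$

If $\ell(t)$ is $0$ or $M$, it cannot decrease. So $2^{-\ell(t)}$ is a supermartingale. It equals one when another strategy has fixed, and hence

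$$
\Pr(it\text{ does not fix})\le2^{-\ell(0)}.\tag{A.9}
$$

A single mutant leaves $\ell(0)\ge(M-1)/2$, and $Z=\Theta(M)$. This proves (i).

For (ii), Lemma 2 and (A.6) show that $\ell(1)\ge1$ with a probability bounded below independently of $M$. From there, $it$ fixes with probability at least $1/2$.

For (iii), fix $\ell_0$. Each of $\lfloor M/\ell_0\rfloor$ disjoint stretches of $\ell_0$ modules is initially a run with a fixed positive probability, independently of the others. Thus $\ell(0)\to\infty$ in probability, and (A.9) applies. ∎

### F. Proof of Theorem 4

*1) Scales.* Each bundle has $\nu=n\delta$ nodes. The group of a cell node consists of its cell, its hub and its sub-hub. If all of these hold $it$, each member earns $\alpha=A_{\delta+1}>0$ from the group. If all hold one other strategy, each earns at most zero, because $F_d\le k_d$.

Choose $q\ge2$ with $(q-1)\alpha\ge2$. Each hub has $L=\binom{K-1}{q-1}$ sub-hubs, and two hubs share $L'=L(q-1)/(K-1)$ of them. Choose $K$ so large that

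$$\alpha(L-L')-L'\ge14q.$$

The network is connected and has minimum degree at least $\delta$. Asymptotic notation now refers to $\nu\to\infty$, and $Z=\Theta(\nu)$.

Put $R=3q\nu$. By (A.1), cell nodes have $|P|=O(1)$. A sub-hub belongs to $q\nu+q+1$ groups, so it has $|P|\le R$ for large $\nu$.

*2) Confinement.* Let $\mathcal R$ consist of $h_1$, the sub-hubs $z_S$ with $1\in S$, and all bundles attached to these sub-hubs. By symmetry, we may assume that the mutant, of strategy $s$, starts in $\mathcal R$. Call a state *confined* if all nodes outside $\mathcal R$ hold $it$.

The only nodes outside $\mathcal R$ with neighbours in it are $h_2,\dots,h_K$. In a confined state, each of them earns at least

$$\nu[\alpha(L-L')-L']-(L+1)\ge13q\nu,$$

while their neighbours earn at most $R$. Confinement is therefore lost at rate at most

$$
Ke^{-10\beta q\nu}.\tag{A.10}
$$

Consider the modified process in which $h_2,\dots,h_K$ never change. It can be coupled to agree with the original process until confinement is lost. We claim that, from any confined state containing only $it$ and $s$, it reaches the all-$it$ state within time $T=O(\sqrt\nu)$ with probability at least

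$$
a=e^{-3\beta R-o(\nu)}.\tag{A.11}
$$

*3) Bursts and waits.* A *burst* is a prescribed sequence of $O(1)$ moves, made within time $1/Z$ while no other clock rings. By (A.6), a burst of cost $\xi$ has probability at least $e^{-\beta\xi-o(\nu)}$.

To define a *wait*, attach to every ring a uniform random number in $[0,1]$. The copy is accepted if this number is at most the Fermi probability. Select some cells, and designate for each either its hub or its sub-hub as its *model*. A wait lasts $\lceil\sqrt\nu\rceil$ unit intervals, and it succeeds if both of the following occur:

- No hub or sub-hub rings.
- Each selected cell has an interval in which every node of the cell rings exactly once, picks the model and draws a number at most $1/2$.

The first event has probability $e^{-O(\sqrt\nu)}$. The second is independent of it and has probability $1-o(1)$, because there are $O(\nu)$ cells and each interval works with a fixed positive probability.

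Suppose that a wait succeeds and that the hub and sub-hub of a selected cell hold the same strategy. If the model earns at least as much as the cell's nodes throughout, then the whole cell adopts that strategy. It keeps the strategy for the rest of the wait, since all its neighbours hold it.

*4) Repair.* We prove (A.11) in three stages, using the strong Markov property between them.

*Stage 1.* Suppose that $h_1$ holds $s$ and earns more than $R$. In a burst, let its sub-hubs copy it. Then wait, with $h_1$ as the model of all its cells. Stop as soon as $P_{h_1}\le R$. Until then, all the required moves are free.

If the wait succeeds, the stop must occur by its end. Otherwise all cell groups containing $h_1$ would hold $s$ throughout, giving $P_{h_1}\le2(L+1)\le R$. So, with probability at least $e^{-o(\nu)}$, we reach a state in which $h_1$ holds $it$ or earns at most $R$.

*Stage 2.* Make one burst. If $h_1$ holds $s$, first let one of its sub-hubs $z_S$ copy a hub $h_i$ with $i\in S\setminus\{1\}$, which is free. This affects $\nu+2$ of the groups containing $h_1$, so it raises $P_{h_1}$ by at most $3(\nu+2)\le R$. Then let $h_1$ copy $z_S$, at cost at most $3R$. In either case, finish by letting every remaining $s$ sub-hub copy a hub other than $h_1$, which is free. All hubs and sub-hubs now hold $it$.

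*Stage 3.* Wait, with $h_i$ as the model of its cells for each $i\ge2$. All these cells become $it$. From then on, each sub-hub earns at least

$$\nu[(q-1)\alpha-1]-(q+1)\ge\nu-q-1,$$

which exceeds the payoff of any cell node. A second wait, with the sub-hubs as models, converts the cells of $h_1$. This proves (A.11).

*5) Conclusion.* By (A.11), the modified process reaches the all-$it$ state in expected time at most $T/a$. The mutant can fix only if confinement is lost before then. By (A.10), this has probability at most

$$\frac Ta\,Ke^{-10\beta q\nu}=e^{-\beta q\nu+o(\nu)}.$$

Since $Z=\Theta(\nu)$, the theorem follows. ∎

### G. Proof of Theorem 1

We have $e^{-cZ}<1/Z$ for large $Z$, so Theorem 4 gives (a).

For $w>1$, the bound $F_d\ge w^{k_d-1}\ge w^{pd-1}$ shows that $F_d/[d(d-1)]\to\infty$. Hence $r_0>0$, and Theorems 2 and 3 give (b).

Under (4), we have $r_0=1/2$, and the same two theorems give the equivalence in (c). The limit above shows that (4) holds for large $\delta$.

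If $p>1/3$, then $k_d\ge2$, and so $F_d\ge 1+w$, for all $d\ge2$. Only finitely many $d$ violate $F_d\ge d(d-1)$ at $w=2$, and $F_d$ is non-decreasing in $w$. Thus (4) holds with $\delta=1$ for large $w$.

Now let $p\ge4/5$ and $w\ge2$. For $d\le8$, we have $k_d=d$ and $F_d\ge2^d-1\ge d(d-1)$. For $d\ge9$, we have $F_d\ge2^{4(d+1)/5-1}\ge d(d-1)$. The last inequality reads $128\ge72$ at $d=9$, and it persists because $2^{4/5}>5/4\ge(d+1)/(d-1)$. This completes (c).

For (d), fix any $r\in(0,1)$. By Theorem 4, trust is stable at $w=1$ on some network of minimum degree at least $\delta$. Fixation probabilities on this network solve a nonsingular finite linear system whose coefficients are continuous in $w$. The three strict inequalities defining stability therefore persist for $w$ near $1$. Hence $\limsup_{w\downarrow1}r_c(\delta)\le r$, and $r$ was arbitrary. ∎

Finally, for $1<w\le3$, we have $f(k)\ge k+(w-1)k(k-1)/2\ge(w-1)k^2/2$. Together with $k_d\ge pd$, this gives $r_0\ge p^2(w-1)/4$, as stated in Section IV.

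## References

[1] H. Abbass, G. Greenwood, and E. Petraki, "The N-player trust game and its replicator dynamics," *IEEE Trans. Evol. Comput.*, vol. 20, pp. 470–474, 2016.

[2] M. Chica, R. Chiong, M. Kirley, and H. Ishibuchi, "A networked N-player trust game and its evolutionary dynamics," *IEEE Trans. Evol. Comput.*, vol. 22, pp. 866–878, 2018.

[3] I. S. Lim and N. Masuda, "To trust or not to trust: Evolutionary dynamics of an asymmetric N-player trust game," *IEEE Trans. Evol. Comput.*, vol. 28, pp. 117–131, 2024.

[4] I. S. Lim and N. Masuda, "To be a truster or not to be: Evolutionary dynamics of a symmetric N-player trust game in well-mixed and networked populations," arXiv:2411.14845, 2024.

[5] F. C. Santos, M. D. Santos, and J. M. Pacheco, "Social diversity promotes the emergence of cooperation in public goods games," *Nature*, vol. 454, pp. 213–216, 2008.

[6] C. Wang, "Evolution of trust in structured populations," *Appl. Math. Comput.*, vol. 471, 128595, 2024.

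[7] B. Allen et al., "Evolutionary dynamics on any population structure," *Nature*, vol. 544, pp. 227–230, 2017.

[8] C. Wang and Q. Su, "Public goods games on any population structure," arXiv:2411.00398, 2024.

[9] A. McAvoy, B. Allen, and M. A. Nowak, "Social goods dilemmas in heterogeneous societies," *Nat. Hum. Behav.*, vol. 4, pp. 819–831, 2020.

[10] J. Svoboda and K. Chatterjee, "Density amplifiers of cooperation for spatial games," *Proc. Natl. Acad. Sci. USA*, vol. 121, 2024.

[11] J. Svoboda and K. Chatterjee, "Promoters of cooperation in evolutionary games," *Proc. Natl. Acad. Sci. USA*, vol. 122, e2524109122, 2025.

[12] A. Chowdhury, "Protected domains and cooperative invasion on weighted networks," arXiv:2609.10463, 2026.

[13] H. Foster, V. Knight, and S. Krapohl, "The cooperation ceiling: Extrinsic population dynamics and the intrinsic escape," arXiv:2606.31740, 2026.

[14] V. Sood, T. Antal, and S. Redner, "Voter models on heterogeneous networks," *Phys. Rev. E*, vol. 77, 041121, 2008.

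[15] G. Ellison, "Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution," *Rev. Econ. Stud.*, vol. 67, pp. 17–45, 2000.

[16] M. A. Nowak, A. Sasaki, C. Taylor, and D. Fudenberg, "Emergence of cooperation and evolutionary stability in finite populations," *Nature*, vol. 428, pp. 646–650, 2004.
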